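# Survey Bandits with Guarantees on Regret and Survey Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In a survey bandit, the decision maker chooses which of $d$ features to collect from each user before assigning one of $K$ arms. Only $s$ features matter, and $s$ is unknown. We give a policy that collects at most $(1+\varepsilon)sT$ features from $T$ users. For fixed $\varepsilon$, $K\le\sqrt d$ and large $T$, its regret is $\tilde O(d^{3/4}\sqrt{KT})$. We prove that this rate is optimal.

## 1 Introduction

Consider a clinic that can order $d$ tests before choosing a treatment. If it knew the $s$ tests that predict outcomes, it would order $sT$ tests for $T$ patients. It knows neither which tests these are nor how many there are.

Krishnamurthy and Athey (2020) introduced survey bandits to model such problems. Their main theorem bounds the regret of Ridge SurveyUCB by $O(d\sqrt{KT\log K}\log T)$, given a known lower bound on the nonzero coefficients (beta-min). It does not bound the survey length. Indeed, if every covariate vector equals $e_1$, their confidence sets never shrink in the other coordinates, and $d-1$ useless questions can be asked forever. How much regret must a policy accept in order to ask about $sT$ questions?

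**Our contributions:** Our policy, SurveyAudit, needs no beta-min condition, no knowledge of $s$, and no distributional assumption on the covariates. With high probability it asks at most $(1+\varepsilon)sT$ questions and has regret
$$\tilde O\Big(d^{3/4}\sqrt{KT/\varepsilon}+(1+1/\varepsilon)K\sqrt{dT}+Kd^2/\varepsilon\Big)$$
(Theorem 1). For fixed $\varepsilon$, $K\le\sqrt d$ and $T\ge Kd^{5/2}$, this improves on Ridge SurveyUCB by a factor $d^{1/4}$, up to logarithms. A variant has the same survey length and regret $\tilde O(d\sqrt{KT}/\varepsilon)$ for every $K$ (Theorem 2).

Conversely, over long horizons every policy with this survey length has regret $\tilde\Omega(d^{3/4}\sqrt{KT/\varepsilon})$, even with i.i.d. covariates and beta-min (Theorem 3). This determines the minimax rate in $d$, $K$, $T$ and $\varepsilon$ when $K/\sqrt d\le\varepsilon\le\sqrt d/K$.

The results have limits. A gap remains for $K>\sqrt d$. Our policies enumerate exponentially many models, and they give a random fraction of users the full survey. They also require covariates that do not react to past play, which the analysis of SurveyUCB does not. This last restriction is necessary: against reacting covariates, Theorem 3 raises the lower bound to $\tilde\Omega(d\sqrt{KT/\varepsilon})$.

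**Related work:** If all $dT$ questions are asked, SupLinUCB has regret $\tilde O(\sqrt{dKT})$ (Auer, 2002; Chu et al., 2011). Theorem 3 shows that short surveys rule this rate out. Work on sparse linear bandits (Abbasi-Yadkori et al., 2012; Jin et al., 2024) also observes every feature. So does Jin (2026), whose $d^{3/4}$ rate has a different cause, namely adaptively chosen action sets.

Bouneffouf et al. (2017, 2020) take the survey length as an input, and their regret bound assumes that the value of a survey is additive over its features. Foster et al. (2016) and Cao et al. (2026) study online regression with few observed features and known sparsity, and the former prove that problem computationally hard. We know of no earlier guarantee that competes with an unknown $s$ in survey length for arbitrary covariates.

Several of our tools are borrowed. Random audits come from label-efficient prediction (Cesa-Bianchi et al., 2005). We use exponential weights with a sparsity prior (Gerchinovitz, 2013) and inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Foster et al. (2019) enlarge a bandit's model when a $\sqrt d$-rate test fails, for i.i.d. and well-conditioned covariates. Our test uses the numerator of the ridge jackknife Anderson–Rubin statistic (Dovì et al., 2022), and we spread it over arms by precision sampling (Andoni et al., 2011). The lower bound combines the $\sqrt d$ detection threshold in regression (Ingster et al., 2010) with a real-valued analogue of linear secret sharing.

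## 2 Preliminaries

### 2.1 Problem Setting

We use the zero-shot model of Krishnamurthy and Athey. The covariates $X_1,\dots,X_T\in\mathbb R^d$ are an arbitrary sequence fixed before play. Arm $i\in[K]$ has an unknown parameter $\beta_i$, and its potential reward $Y_i(t)$ has mean $\mu_t(i)=X_t^\top\beta_i$. Rewards of different users are independent. At step $t$, the policy picks a survey $\pi^s_t\subseteq[d]$ and sees those coordinates of $X_t$. It then picks an arm $\pi^a_t$ and sees that arm's reward.

**Target policy:** The target policy knows the parameters and asks about $\bigcup_i\operatorname{Supp}(\beta_i)$. Let $s$ be the size of this set, with $s=1$ if it is empty.

**Regret and survey length:** Let $r_t=\max_i\mu_t(i)-\mu_t(\pi^a_t)$, $R_T=\sum_tr_t$ and $Q_T=\sum_t|\pi^s_t|$.

**Additional notation:** Fix $\varepsilon\in(0,d]$ and $\delta\in(0,1)$. With $L,b$ as in Assumption 1 below, put
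$$\ell=\log\frac{20KdT(1+Lb)}{\delta},\qquad \ell_0=1+\log(Kd),\qquad H=\sum_{j=1}^K\frac1j\le\ell_0 .$$
The letters $C,c$ denote positive universal constants. We write $\mathbb E_t$ for expectation given everything before step $t$.

### 2.2 Assumptions

We keep one of the two assumptions made for SurveyUCB.

**Assumption 1 (Bounded rewards).** For known $L,b>0$ and all $i,t$, we have $\|X_t\|_1\le L$, $\|\beta_i\|_1\le b$ and $Y_i(t)\in[0,1]$.

If $T<4d\ell/\varepsilon$, our policies ask nothing, and Theorems 1 and 2 follow from $R_T\le T$. For the upper bounds we therefore take $T\ge4d\ell/\varepsilon$.

## 3 Audits for Survey Bandits

Let $\mathcal B=\{v\in(LT)^{-1}\mathbb Z^d:\|v\|_1\le b\}$, and let $\mathcal B_n$ contain its vectors with at most $n$ nonzero entries. Then $|\mathcal B_n|\le(d(2LbT+1))^n\le e^{n\ell}$.

A *model* is a tuple $\theta\in\mathcal B^K$. Its survey is $\bigcup_i\operatorname{Supp}(\theta_i)$, whose size we denote by $|\theta|$. Let $f_t(v)$ be $X_t^\top v$ clipped to $[0,1]$. The *default arm* of $\theta$ is the first maximizer of $f_t(\theta_i)$. Rounding the true parameters toward zero gives a model $\bar\beta$ with $|\bar\beta|\le s$ and $|X_t^\top\bar\beta_i-\mu_t(i)|\le1/T$.

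Give $\theta$ the prior weight $e^{-\kappa|\theta|}$, where $\kappa=4K\ell(1+2/\varepsilon)$. Call $\theta$ *long* if $|\theta|>(1+\varepsilon/2)s$. There are at most $e^{Km\ell}$ models of size $m$, and $(\kappa-K\ell)(1+\varepsilon/2)\ge\kappa+3\ell$. Hence
$$\sum_\theta e^{-\kappa|\theta|}\le2,\qquad\sum_{\theta\text{ long}}e^{-\kappa|\theta|}\le2e^{-\kappa s-3\ell}.\tag{1}$$

Most users receive the survey of a randomly drawn model. The others are *audited*, meaning that they answer all $d$ questions. Training audits update the model weights. Test audits look for evidence that $s$ exceeds the current level $n$, which would justify auditing more often.

Given a distribution $q_t$ on models and a parameter $\tau>0$, define
$$\bar f_t(i)=\mathbb E_{\theta\sim q_t}f_t(\theta_i),\qquad G_t(i)=\max_j\bar f_t(j)-\bar f_t(i),\qquad\alpha_t(i)=\frac{\tau}{\tau+G_t(i)} .$$
The policy also keeps a matrix $\Lambda_i$ for each arm. Step $t$ is *regular* if $X_t^\top\Lambda_i^{-1}X_t\le1$ for all $i$. These notions are defined at every step, but the policy evaluates them only in audits.

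**Algorithm 1 (SurveyAudit).** Run in epochs, starting at level $n=1$. At the start of an epoch, set
$$p=\min\Big\{\frac12,\frac{\varepsilon n}{32d}\Big\},\qquad W(\theta)=e^{-\kappa|\theta|},\qquad\Lambda_i=b^{-2}I,\qquad\mathcal T_i=\emptyset .$$
Draw a uniform permutation $\sigma$ of $[K]$ and put $w_i=1/(H\sigma(i))$. At each step $t$:

1. Draw a model from $q_t\propto W$. Independently, make the step a training audit or a test audit, with probability $p$ each. Ask all questions in an audit, and otherwise ask the survey of the drawn model.
2. In a regular training audit, draw $i$ uniformly. With probability $\alpha_t(i)$, play $i$ and multiply every $W(\theta)$ by $\exp(-(f_t(\theta_i)-Y_i(t))^2)$.
3. In a regular test audit, draw $i$ from $w$. With probability $\alpha_t(i)$, play $i$ and add $t$ to $\mathcal T_i$.
4. In an irregular test audit, play the first $i$ with $X_t^\top\Lambda_i^{-1}X_t>1$. Add $t$ to $\mathcal T_i$ and $X_tX_t^\top$ to $\Lambda_i$.
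5. If no arm has been played, play the default arm of the drawn model.
6. If $n<d$ and the set $\mathcal C_t$ of Section 4 is empty, start a new epoch at level $2n$.

There are at most $\lceil\log_2d\rceil+1\le\min\{d,2\ell_0\}$ epochs. Lemmas about an epoch are conditional on the past, and they refer to the run continued to time $T$ with line 6 ignored. The actual epoch is an initial segment of that run. Sums over steps start at the beginning of the epoch.

## 4 Confidence Sets for SurveyAudit

For a design matrix $\mathbf X$ with rows $X_j^\top$ and responses $Y_j$, define
$$P=\mathbf X(b^{-2}I+\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top,\qquad U(v)=\sum_{j\ne j'}P_{jj'}(Y_j-X_j^\top v)(Y_{j'}-X_{j'}^\top v).$$
Omitting the diagonal removes the unknown noise variances from the mean of $U(v)$. Let $U_{i,t}$ be this statistic on the sample $\mathcal T_i$ after step $t$. With $\Gamma=9\ell\sqrt d+2n\ell$, set
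$$\mathcal C_t=\{\theta:\ |\theta|\le n\text{ and }U_{i,t}(\theta_i)\le\Gamma\text{ for all }i\}.$$

The separation of training from testing gives the following independence.

**Lemma 1.** In an epoch:

(a) the set of regular steps and the numbers $\alpha_t(i)$ are independent of $\sigma$;

(b) given the policy's random coins and the training rewards, the sets $\mathcal T_i$ are fixed at all times, and their rewards are independent with their original laws.

*Proof.* The matrices $\Lambda_i$ depend only on which steps are test audits. The weights $W$ depend only on the step types and on the coins and rewards of training audits. This gives (a). The step types are decided by coins alone, and test rewards are used only in line 6. This gives (b). ∎

## 5 General Regret Analysis

Define the weighted errors
$$e_t(\theta)=\mathbf 1\{t\text{ regular}\}\sum_i\alpha_t(i)\big(f_t(\theta_i)-\mu_t(i)\big)^2,\qquad \bar e_t=\mathbb E_{\theta\sim q_t}e_t(\theta),$$
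$$E_{i,t}(v)=\sum_{j\le t,\ j\text{ regular}}\alpha_j(i)\big(f_j(v)-\mu_j(i)\big)^2 .$$
The next lemma reduces regret to the error of the best small model. Its proof is in Appendix A.

**Lemma 2 (General regret analysis).** In an epoch, (a) always holds, and (b)–(d) hold together with probability at least $1-(T+4)e^{-\ell}$.

(a) At every regular step, $\mathbb E_tr_t\le5\tau+12\bar e_t/\tau$.

(b) For all $t$ and all models $\theta$,
$$\sum_{j\le t}\bar e_j\le12\sum_iE_{i,t}(\theta_i)+\frac{6K}p(\kappa|\theta|+2\ell).$$

(c) No long model is drawn.

(d) There are at most $8Kd\ell/p$ irregular steps.

## 6 Tail Inequalities

We need three inequalities, which are proved in Appendix B. The first is standard.

**Lemma 3.** Let $Z_t\in[0,1]$ be adapted and let $u>0$. Each of the following holds for all $t$ with probability at least $1-e^{-u}$:
$$\sum_{j\le t}Z_j\le2\sum_{j\le t}\mathbb E_jZ_j+u,\qquad\sum_{j\le t}\mathbb E_jZ_j\le2\sum_{j\le t}Z_j+2u .$$

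The second shows that $U$ detects squared error of order $\sqrt d+n$, up to logarithms, on any design.

**Lemma 4 (Jackknife statistic).** Let $\mathbf X$ be fixed. Let the $Y_j\in[0,1]$ be independent with means $X_j^\top\beta$, where $\|\beta\|_1\le b$. Put $N(v)=\sum_j(1-P_{jj})(X_j^\top(\beta-v))^2$. With probability at least $1-4e^{-\ell}$,
$$|U(v)-N(v)|\le N(v)/2+\Gamma-2\quad\text{for all }v\in\mathcal B_n .$$

The third turns one test per arm into a bound on the sum over arms.

**Lemma 5 (Precision sampling).** Let $x_1,\dots,x_K\ge0$ and $u>0$ be fixed, and let $\sigma$ be a uniform permutation. With probability at least $1-e^{-u}$,
$$\sum_ix_i\le K\min\{K,(u+1)H\}\max_i\frac{x_i}{\sigma(i)} .$$

## 7 Guarantees for SurveyAudit

The level $n$ may stay far below $s$. The next lemma shows that, as long as it does, some model of size at most $n$ is accurate enough to use in Lemma 2(b).

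**Lemma 6.** In an epoch with $n<d$, with probability at least $1-6KTe^{-\ell}$, the following hold for all $t$.

(a) If $s\le n$, then $\bar\beta\in\mathcal C_t$.

(b) If $\mathcal C_t\ne\emptyset$, then some model with $|\theta|\le n$ satisfies
$$\sum_iE_{i,t}(\theta_i)\le C\ell^2\ell_0^2\,\frac{Kn}p\,(\sqrt d+K).$$

The factor $n$ is offset by the audit rate $p$, which grows in proportion to $n$. Appendix C proves the lemma and our main theorem.

**Theorem 1 (SurveyAudit regret and survey length).** Suppose Assumption 1 holds. Put $M=Kd^{3/2}/\varepsilon+K^2d(1+1/\varepsilon)^2$ and $\tau=\ell\ell_0^{3/2}\sqrt{M/T}$. With probability at least $1-\delta$, SurveyAudit satisfies $Q_T\le(1+\varepsilon)sT$ and
$$R_T\le C\ell\ell_0^{3/2}\left(d^{3/4}\sqrt{\frac{KT}\varepsilon}+\Big(1+\frac1\varepsilon\Big)K\sqrt{dT}+\frac{Kd^2}\varepsilon\right).$$

The first term is the cost of not knowing $s$. If $s$ is known, one can run a single epoch at $n=s$, omit the tests, and declare every step regular. Lemma 2 with $\theta=\bar\beta$ and a retuned $\tau$ then gives regret $\tilde O((1+1/\varepsilon)K\sqrt{dT})$.

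## 8 Elimination SurveyAudit

For $K>d$, the term $K\sqrt{dT}$ exceeds the bound for SurveyUCB. In this case we run SupLinUCB on the audits and delete the models that disagree with it.

Let $J=\lfloor\log_2T\rfloor$. For each stage $j<J$ and arm $i$, keep a sample with ridge estimate $\hat\beta_{j,i}$ and Gram matrix $V_{j,i}$, both regularized by $b^{-2}I$. Call $i$ *uncertain* at stage $j$ if $2\sqrt\ell\,\|X_t\|_{V_{j,i}^{-1}}>2^{-j}$.

Given $X_t$, start with $A_1=[K]$. Stop at stage $j$ if $j=J$ or $A_j$ contains an uncertain arm. Otherwise, let $A_{j+1}$ contain the arms of $A_j$ whose estimate $X_t^\top\hat\beta_{j,i}$ is within $3\cdot2^{-j}$ of the largest in $A_j$. Let $j_t$ be the stopping stage.

**Algorithm 2 (Elimination SurveyAudit).** Audit each step independently with probability $p=\varepsilon/(8d)$.

1. In an audit with $j_t<J$, play the first uncertain arm $i\in A_{j_t}$ and store the observation in sample $(j_t,i)$. If $j_t=J$, play the first arm of $A_J$. In both cases, delete all models whose default arm is outside $A_{j_t}$.
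2. At other steps, draw a surviving model in proportion to its prior weight, ask its survey, and play its default arm. If none survives, ask nothing and play arm 1.

**Theorem 2 (Elimination SurveyAudit).** Suppose Assumption 1 holds and $\varepsilon\le1$. With probability at least $1-\delta$, Algorithm 2 satisfies $Q_T\le(1+\varepsilon)sT$ and $R_T\le C\ell d\sqrt{KT}/\varepsilon$.

The proof is in Appendix D.

## 9 Lower Bounds

We build covariates that hide a dense signal from surveys shorter than $cd$. On a sparse instance, the policy can afford about $\varepsilon T/d$ longer surveys, so some arm receives only about $\varepsilon T/(Kd)$ of them. Detecting a dense signal of size $\Delta$ takes about $\sqrt d/\Delta^2$ observations. Equating the two counts suggests the exponent $3/4$. Appendix E gives the proof.

**Theorem 3 (Lower bounds).** Let $K\ge2$, $d\ge4$, $d^{-1/2}\le\varepsilon\le cd$, $L=5$ and $b\ge3$. Put $T_0=Kd^{5/2}\varepsilon^{-1}\max\{1,d^{12}/b^2\}$. Consider instances that satisfy Assumption 1 and whose nonzero coefficients exceed $d^{-2}$ in absolute value.

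(a) If $T\ge T_0$, then for every policy there is such an instance, with i.i.d. covariates, on which either $\mathbb EQ_T>(1+\varepsilon)sT$ or
$$\mathbb ER_T\ge c\,d^{3/4}\sqrt{\frac{KT}{\varepsilon\log(2K)}} .$$

(b) If covariates may depend on past play, $K\le d/40$ and $T\ge\sqrt d\,T_0$, the same alternative holds with $d$ in place of $d^{3/4}$.

Run with $\varepsilon/2$ and $\delta=\min\{1,\varepsilon\}/(2dT)$, SurveyAudit has $\mathbb EQ_T\le(1+\varepsilon)sT$. The first term in Theorem 1 dominates when $K/\sqrt d\le\varepsilon\le\sqrt d/K$ and $T\ge T_0$. In that range, Theorems 1 and 3(a) match up to logarithms.

## A Proofs for General Regret Analysis

We use Ville's inequality: a nonnegative supermartingale ever exceeds $e^u$ times its initial value with probability at most $e^{-u}$.

**Part (a).** Drop the index $t$. Put $u_\theta=e(\theta)/\tau$ and $\bar u=\bar e/\tau$. The inequality $|g|\le\tau/(4\alpha)+\alpha g^2/\tau$, followed by averaging over $q$, gives
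$$|f(\theta_i)-\mu(i)|\le\frac{\tau+G(i)}4+u_\theta,\qquad|\bar f(i)-\mu(i)|\le\frac{\tau+G(i)}4+\bar u .\tag{2}$$
The second bound implies $\max\mu\le\max\bar f+\tau/4+\bar u$, and therefore
$$\max\mu-\mu(i)\le\tfrac54G(i)+\tfrac\tau2+2\bar u .\tag{3}$$

Let $a$ be the default arm of $\theta$, and let $a'$ maximize $\bar f$. Since $f(\theta_a)\ge f(\theta_{a'})$, (2) gives
$$G(a)\le|\bar f(a')-f(\theta_{a'})|+|\bar f(a)-f(\theta_a)|\le\tau+\tfrac12G(a)+2u_\theta+2\bar u .$$
So the default arm of the drawn model has expected $G$ at most $2\tau+8\bar u$. Lines 2 and 3 add at most $\tau$ to the expected $G$ of the played arm, because $\alpha(i)G(i)\le\tau$. Substituting $3\tau+8\bar u$ in (3) proves (a).

**Part (b).** If the weights are updated at step $t$ using arm $i$, put $g=f_t(\theta_i)-\mu_t(i)$, $\eta=Y_i(t)-\mu_t(i)$ and $D_t(\theta)=g^2-2g\eta$. Otherwise put $D_t(\theta)=0$. Up to a common factor, $W(\theta)$ after step $t$ equals
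$$\tilde W_t(\theta)=\exp\Big(-\kappa|\theta|-\sum_{j\le t}D_j(\theta)\Big).$$

Given an update with arm $i$, Hoeffding's lemma and $|g|\le1$ yield
$$\mathbb Ee^{-D_t(\theta)}\le e^{-g^2/2}\le1-g^2/3,\qquad\mathbb Ee^{D_t(\theta)}\le e^{3g^2/2}\le1+4g^2 .$$
At a regular step this update has probability $p\alpha_t(i)/K$. Hence
$$\mathbb E_te^{-D_t(\theta)}\le1-\frac p{3K}e_t(\theta),\qquad\mathbb E_te^{D_t(\theta)}\le1+\frac{4p}Ke_t(\theta).\tag{4}$$
It follows that
$$\exp\Big(\frac p{3K}\sum_{j\le t}\bar e_j\Big)\sum_\theta\tilde W_t(\theta)\quad\text{and}\quad\sum_\theta\exp\Big(-\kappa|\theta|+\sum_{j\le t}\Big[D_j(\theta)-\frac{4p}Ke_j(\theta)\Big]\Big)$$
are supermartingales. By (1), both start at or below $2$. Except with probability $2e^{-\ell}$, both stay below $e^{2\ell}$. Keep only the term $\theta$ in each, take logarithms, and add:
$$\frac p{3K}\sum_{j\le t}\bar e_j\le4\ell+2\kappa|\theta|+\frac{4p}K\sum_{j\le t}e_j(\theta).$$
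Since $\sum_{j\le t}e_j(\theta)=\sum_iE_{i,t}(\theta_i)$, this is (b).

**Part (c).** By (4), $\sum_{\theta\text{ long}}\tilde W_t(\theta)$ is a supermartingale. By (1), it stays below $2e^{-\kappa s-2\ell}$ except with probability $e^{-\ell}$. Also $|D_j(\bar\beta)|\le2/T$, so $\tilde W_t(\bar\beta)\ge e^{-\kappa s-2}$. While the first bound holds, long models therefore have $q_t$-mass at most $2e^{2-2\ell}\le e^{-\ell}$. Take a union bound over the steps.

**Part (d).** Each irregular test audit at least doubles some $\det\Lambda_i$. Each determinant grows by a total factor of at most $(1+TL^2b^2)^d\le e^{2d\ell}$. So there are at most $3Kd\ell$ such audits. An irregular step is a test audit with probability $p$, and Lemma 3 with $u=\ell$ gives (d). ∎

## B Proofs for Tail Inequalities

**Proof of Lemma 3.** By convexity, $\mathbb E_te^{Z_t}\le\exp(2\mathbb E_tZ_t)$ and $\mathbb E_te^{-Z_t}\le\exp(-\mathbb E_tZ_t/2)$. Apply Ville's inequality. ∎

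**Proof of Lemma 4.** Put $\eta=Y-\mathbf X\beta$, $a=\mathbf X(\beta-v)$, $D=I-\operatorname{diag}P$ and $A=P-\operatorname{diag}P=D-(I-P)$. Then $N=N(v)=a^\top Da$ and
$$U(v)=a^\top Aa+2\eta^\top Aa+\eta^\top A\eta .$$

*First term.* We have $0\preceq P\preceq I$ and $\mathbf X^\top(I-P)\mathbf X\preceq b^{-2}I$. Since $\|\beta-v\|_2\le2b$, it follows that $0\le a^\top(I-P)a\le4$. Thus $|a^\top Aa-N|\le4$.

*Second term.* We have $\|Aa\|_2\le\|Da\|_2+\|(I-P)a\|_2\le\sqrt N+2$. Put $u=(n+1)\ell$. By Hoeffding's inequality and a union bound over $\mathcal B_n$, except with probability $2e^{-\ell}$,
$$2|\eta^\top Aa|\le(\sqrt N+2)\sqrt{2u}\le N/2+2u+2 .$$

*Third term.* The matrix $A$ has zero diagonal. Its singular values satisfy $s_j\le1$ and $\sum_js_j^2\le\|P\|_F^2\le d$. For such a diagonal-free matrix, decoupling gives $\mathbb EF(\eta^\top A\eta)\le\mathbb EF(4\eta^\top A\eta')$ for every convex $F$, where $\eta'$ is an independent copy of $\eta$ (Vershynin, 2018, Theorem 6.1.1). Let $g,g'$ be independent standard Gaussian vectors. Hoeffding's lemma says that $\mathbb Ee^{x^\top\eta}\le\mathbb Ee^{x^\top g/2}$ for all $x$. Using it twice, with $\lambda=\pm(2d)^{-1/2}$,
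$$\mathbb Ee^{\lambda\eta^\top A\eta}\le\mathbb Ee^{\lambda g^\top Ag'}=\prod_j(1-\lambda^2s_j^2)^{-1/2}\le e^{\lambda^2d}=e^{1/2}.$$
So $|\eta^\top A\eta|\le\sqrt{2d}(\ell+1/2)\le2\ell\sqrt d$, except with probability $2e^{-\ell}$.

Add the three bounds and use $\ell\ge2$. ∎

**Proof of Lemma 5.** The bound with $K^2$ always holds. For the other, assume $\Sigma=\sum_ix_i>0$. For some $j$, the $j$-th largest $x_i$ is at least $\Sigma/(jH)$, since otherwise the total would be below $\Sigma$. Put $m=\lfloor(u+1)K/j\rfloor$. The probability that none of the $j$ largest entries has $\sigma(i)\le m$ is at most $(1-j/K)^m\le e^{-u}$. If one of them does, then $\max_ix_i/\sigma(i)\ge\Sigma/((u+1)HK)$. ∎

## C Proof for Theorem 1

**Proof of Lemma 6.** We use three events.

First, by Lemma 1(b), Lemma 4 applies to every arm at every time. Write $N_{i,t}$ for the corresponding $N$. The total failure probability is at most $4KTe^{-\ell}$.

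Second, a regular step $j$ enters $\mathcal T_i$ with conditional probability $pw_i\alpha_j(i)$. Apply Lemma 3 with $u=(n+1)\ell$. Except with probability $Ke^{-\ell}$, for all $i,t$ and $v\in\mathcal B_n$,
$$pw_iE_{i,t}(v)\le2\sum_{j\in\mathcal T_i,\ j\le t,\ j\text{ regular}}(f_j(v)-\mu_j(i))^2+\Gamma .\tag{5}$$

Third, for $S\subseteq[d]$ of size $n$, let
$$x_i(S,t)=\min\{E_{i,t}(v):v\in\mathcal B,\ \operatorname{Supp}(v)\subseteq S\}.$$
These numbers are independent of $\sigma$ by Lemma 1(a). So Lemma 5 with $u=(n+1)\ell$ holds for all $S$ and $t$, except with probability $Te^{-\ell}$.

Assume all three events. If $s\le n$, then $\bar\beta_i\in\mathcal B_n$ and $N_{i,t}(\bar\beta_i)\le1$. Hence $U_{i,t}(\bar\beta_i)\le\Gamma$, which proves (a).

For (b), take $\theta'\in\mathcal C_t$ and a set $S$ of size $n$ containing its survey. Lemma 4 gives $N_{i,t}(\theta'_i)\le4\Gamma$. For a regular $j\in\mathcal T_i$, the regularized Gram matrix of $\mathcal T_i$ dominates $\Lambda_i+X_jX_j^\top$, with $\Lambda_i$ taken at step $j$. The Sherman–Morrison formula then gives $P_{jj}\le1/2$. Clipping only reduces errors, so the sum in (5) is at most $8\Gamma$ at $v=\theta'_i$. Therefore
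$$x_i(S,t)/\sigma(i)\le Hw_iE_{i,t}(\theta'_i)\le17H\Gamma/p .$$
Since $u+1\le3n\ell$, Lemma 5 gives
$$\sum_ix_i(S,t)\le\frac{17KH}p\min\{K,3n\ell H\}\,\Gamma\le\frac{17KH}p\big(27n\ell^2H\sqrt d+2Kn\ell\big).$$
Let $\theta_i$ attain the minimum defining $x_i(S,t)$. This model proves (b). ∎

**Proof of Theorem 1.** Assume the events of Lemmas 2 and 6 in every epoch. Also assume the first bound of Lemma 3, with $u=\ell$, for the audit indicators and for $r_t$ over the whole run. The failure probability is at most $13KdTe^{-\ell}\le\delta$.

*Survey length.* By Lemma 6(a), the policy never leaves a level $n\ge s$. So $n\le2s$ throughout, and each step is audited with probability at most $\varepsilon s/(8d)$. Audits therefore use at most $\varepsilon sT/4+d\ell\le\varepsilon sT/2$ questions. By Lemma 2(c), the other steps use at most $(1+\varepsilon/2)sT$.

*Regret.* Fix an epoch with at least two steps, and let $t$ be its second-to-last step. We claim that
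$$\sum_{j\le t}\bar e_j\le C\ell^2\ell_0^2M .\tag{6}$$
If $p<1/2$ and $n<d$, then $\mathcal C_t\ne\emptyset$ and $n/p=32d/\varepsilon$. Lemmas 2(b) and 6(b) bound the sum by
$$\frac{CKd}\varepsilon\big(\ell^2\ell_0^2(\sqrt d+K)+\kappa\big),$$
which gives (6). Otherwise $1/p\le2+32/\varepsilon$. Lemma 2(b) with $\theta=\bar\beta$ then bounds the sum by $CK(1+1/\varepsilon)\kappa d\le C\ell M$.

Summed over epochs, (6) is at most $C\tau^2T$. By Lemma 2(a), regular steps that are not last in their epoch contribute at most $C\tau T$ to $\sum_t\mathbb E_tr_t$. Every other step contributes at most $1$. The sum of $1/p$ over epochs is at most $4\ell_0+64d/\varepsilon$. By Lemma 2(d) and $\varepsilon\le d$, there are thus at most $C\ell\ell_0Kd^2/\varepsilon$ such steps. Finally, $R_T\le2\sum_t\mathbb E_tr_t+\ell$. ∎

## D Proof for Theorem 2

We first recall the independence argument of Auer (2002). Give each stage its own independent copy of the rewards. This does not change the law of the run, because the stage is chosen before the reward is seen. The steps and arms stored at stage $j$ are determined by the audit coins and the copies for earlier stages.

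Condition on these. The ridge bias at $X_t$ is at most $\|X_t\|_{V_{j,i}^{-1}}$, so Hoeffding's inequality gives
$$|X_t^\top(\hat\beta_{j,i}-\beta_i)|\le(1+\sqrt\ell)\|X_t\|_{V_{j,i}^{-1}}\le2\sqrt\ell\,\|X_t\|_{V_{j,i}^{-1}}$$
with probability at least $1-2e^{-2\ell}$. Assume this for all $i,j,t$.

Whenever stage $j$ is passed, all estimates in $A_j$ are accurate to $2^{-j}$. The default arm of $\bar\beta$ has regret at most $2/T\le2^{-j}$ for $j<J$. By induction, it lies in $A_{j_t}$, and every arm of $A_{j_t}$ has regret at most $12\cdot2^{-j_t}$. In particular, $\bar\beta$ is never deleted.

*Survey length.* While $\bar\beta$ survives, (1) shows that a long model is drawn with probability at most $2e^{-3\ell}$ per step. By Lemma 3, there are at most $2pT+\ell\le4pT$ audits, which use at most $\varepsilon T/2$ questions. Hence $Q_T\le(1+\varepsilon)sT$.

*Regret.* Let $\phi_t$ be the probability that a model drawn at step $t$ has its default arm outside $A_{j_t}$. Then $\mathbb E_tr_t\le12\cdot2^{-j_t}+\phi_t$.

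An observation stored at stage $j$ raises some $\log\det V_{j,i}$ by at least $4^{-j}/(8\ell)$, and each can rise by at most $2d\ell$ in total. Thus
$$\sum_{\text{audits}}2^{-j_t}\le2+\sum_{j<J}2^{-j}\min\{4pT,\,16Kd\ell^24^j\}\le C\ell\sqrt{KdpT}.$$
An audit multiplies the surviving prior weight by $1-\phi_t$. This weight stays in $[e^{-\kappa s},2]$, so $\sum_{\text{audits}}\phi_t\le\kappa s+1$.

Lemma 3 transfers both sums from audits to all steps, and then transfers $\mathbb E_tr_t$ to $r_t$. We obtain
$$R_T\le C\ell d\sqrt{KT/\varepsilon}+C\ell Kd^2/\varepsilon^2 .$$
The theorem follows from $R_T\le T$ and $\min\{T,x\}\le\sqrt{Tx}$. The failure probability is at most $2KT^2e^{-2\ell}+2Te^{-3\ell}+4e^{-\ell}\le\delta$. ∎

## E Proof for Theorem 3

### E.1 The Instances

Let $k=\lfloor(d-2)/2\rfloor\in[d/5,d/2]$. For a small universal $c_0$, there is a matrix $\Phi\in\{\pm1\}^{k\times k}$ with the following property. Whenever $S_1,S_2\subseteq[k]$, $S_2\neq\emptyset$ and $|S_1|+|S_2|\le c_0k$, the submatrix with rows $S_2$ and columns $[k]\setminus S_1$ has all $|S_2|$ singular values at least $1$.

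To see this, take independent random signs. An $m\times m'$ random sign matrix has smallest singular value at least $\sqrt m-C(\sqrt{m'}+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the transposed submatrices with $u=\sqrt k/(4C)$. There are at most $(2e/c_0)^{c_0k}$ of them, so a union bound succeeds for small $c_0$ and $k\ge1/c_0$. For $k<1/c_0$ the property is vacuous.

Let $c_1\le1/8$ be a small universal constant. Put
$$\Delta=c_1d^{3/4}\sqrt{\frac K{\varepsilon T\log(2K)}},\qquad\nu=\frac{3\Delta k^{7/2}}b,\qquad h=\nu\sqrt k,$$
with $d$ in place of $d^{3/4}$ in part (b). The conditions on $T$ give $\Delta\le c_1d^{-1/2}\min\{1,b/d^6\}$. Therefore
$$\Delta\sqrt k\le1/8,\qquad\Delta\le\varepsilon,\qquad kh\le\varepsilon/d\le1 .$$

At each step, draw independent uniform variables $x_1,x_2\in\{\frac14,\frac12,\frac34\}$, $\xi\in[-1,1]^k$ and $z_t\in\{\pm1\}^k$. Let $\Pi_t$ be an orthogonal projection determined by the past, with $\Pi_t=I$ in part (a). Set
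$$X_t=\big(x_1,\ x_2,\ k^{-2}\xi,\ k^{-2}(\Phi\xi+\nu\Pi_tz_t)\big),$$
padded with a zero if needed. Rewards are Bernoulli.

In the *null* instance, $\beta_1=e_1$ and $\beta_i=e_2$ for $i\ge2$, so $s=2$. For $\omega\in\{\pm1\}^k$, the alternative $(i,\omega)$ adds $\frac b{3k^2}(0,0,-\Phi^\top\omega,\omega)$ to $\beta_i$. This shifts the mean of arm $i$ by $\Delta\omega^\top\Pi_tz_t/\sqrt k$. In every instance, $\|X_t\|_1\le5$, $\|\beta_i\|_1\le1+2b/3\le b$, and all means lie in $[\frac18,\frac78]$. Nonzero coefficients are at least $k^{-2}$ in absolute value, because $\Phi^\top\omega$ has integer entries.

### E.2 What a Short Survey Reveals

Let $S_1,S_2$ index the questions asked in the two blocks of length $k$. Call the survey *short* if $|S_1|+|S_2|\le c_0k$. For a short survey, let $m$ be the least-norm vector that vanishes on $S_1$ and has $\Phi m=\Pi_tz_t$ on $S_2$. The property of $\Phi$ gives $\|m\|_2\le\sqrt k$. The answers in the two blocks are then functions of $\zeta=\xi+\nu m$.

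Call the step *hidden* if the survey is short and $\zeta\in[-1+h,1-h]^k$. Otherwise call it *exposed*. Given $z_t$, the vector $\zeta$ is uniform on a translate of $[-1,1]^k$ that contains this inner cube. Conditionally on the past and the survey, it follows that:

- exposure is independent of $z_t$, and has probability at most $kh$ for a short survey;
- in a hidden step, $z_t$ is still uniform given $\zeta$.

Let the history $\mathcal H_t$ record the surveys, $x_1,x_2$, exposure indicators, arms and rewards. Let it also record $\zeta$ in hidden steps and $(\xi,z_t)$ in exposed steps. It contains everything the policy sees.

In a hidden step the shift averages to zero, so the Bernoulli reward has the same conditional law in all instances. With probability $1/3$ we have $x_1=x_2$, and then all arms tie apart from the shift. Khintchine's inequality gives $\mathbb E(v^\top z_t)_+\ge\|v\|_2/4$. So under every alternative,
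$$\mathbb ER_T\ge\frac\Delta{12\sqrt k}\sum_t\mathbb E\big[\mathbf 1\{t\text{ hidden}\}\,\|\Pi_t\omega\|_2\big].\tag{7}$$

Let $\mathbb P_0$ be the null law. If $\mathbb E_0Q_T>2(1+\varepsilon)T$ or $\mathbb E_0R_T>\varepsilon T\ge\Delta T$, we are done, so assume neither. A step that omits $x_1$ or $x_2$ has expected null regret at least $1/36$. Indeed, the other value equals $1/2$ with probability $1/3$, and every arm then has expected regret $1/12$. There are thus at most $36\varepsilon T$ such steps in expectation. This leaves at most $74\varepsilon T$ expected questions beyond the first two coordinates.

Hence the number $N$ of exposed steps satisfies
$$\mathbb E_0N\le\frac{74\varepsilon T}{c_0k}+khT\le\bar n:=\Big(\frac{370}{c_0}+1\Big)\frac{\varepsilon T}d .$$
Since $\varepsilon\le cd$, we may take $\bar n\le T/16$. Choose an arm $i$ whose number $N_i$ of exposed pulls has $\mathbb E_0N_i\le\bar n/K$, and draw $\omega$ uniformly.

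The policy may see $z_t$ before deciding to pull $i$, and we must control this selection. Let $J_t$ be the exposure indicator, possibly multiplied by an indicator determined by $\mathcal H_{t-1}$. Let $I_t\le J_t$ be an indicator determined before the reward. Put $a=2\log(4K)$ and $\psi_t=aI_t+J_t/K$. Hoeffding's inequality gives
$$\mathbb E\big((v^\top z_t)^2-a\|v\|_2^2\big)_+\le4e^{-a/2}\|v\|_2^2=\|v\|_2^2/K .$$
Since exposure is independent of $z_t$, every function $v_t$ of $(\omega,\mathcal H_{t-1})$ satisfies
$$\mathbb E\big[I_t(v_t^\top z_t)^2\big]\le\mathbb E\big[\psi_t\|v_t\|_2^2\big].\tag{8}$$
We also use $\mathrm{KL}(\mathrm{Ber}(\mu+x)\,\|\,\mathrm{Ber}(\mu))\le6x^2$ for $\mu\in[\frac14,\frac34]$.

### E.3 Independent Covariates

Let $J_t$ indicate the first $\lfloor8\bar n\rfloor$ exposed steps. Let $I_t$ indicate the first $\lfloor8\bar n/K\rfloor$ pulls of $i$ among them. Then $\sum_t\psi_t\le B:=8(a+1)\bar n/K$ always holds.

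Let $\mathbb P'_\omega$ be the law of the history when the shift is applied only at steps with $I_t=1$. Let $\mathbb P'$ be its average over $\omega$, and put $\hat\omega_t=\mathbb E'[\omega\mid\mathcal H_t]$. The chain rule and (8) with $v_t=\omega$ bound the mutual information:
$$\mathrm I(\omega;\mathcal H_T)\le\mathbb E_\omega\mathrm{KL}(\mathbb P'_\omega\|\mathbb P_0)\le6\Delta^2B .$$
The coordinates of $\omega$ are independent, so Pinsker's inequality gives
$$\mathbb E'\|\hat\omega_T\|_2^2\le2\sum_j\mathrm I(\omega_j;\mathcal H_T)\le12\Delta^2B .$$

Just before the reward of step $t$, the posterior mean is still $\hat\omega_{t-1}$ and $\psi_t$ is known. Jensen's inequality therefore gives $\mathbb E'[\psi_t\|\hat\omega_{t-1}\|_2^2]\le\mathbb E'[\psi_t\|\hat\omega_T\|_2^2]$. Apply the chain rule to the mixture, and use (8) with $v_t=\hat\omega_{t-1}$:
$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\frac{6\Delta^2}k\sum_t\mathbb E'\big[I_t(\hat\omega_{t-1}^\top z_t)^2\big]\le\frac{6\Delta^2B}k\,\mathbb E'\|\hat\omega_T\|_2^2\le\frac{72\Delta^4B^2}k .$$
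Since $\Delta^2B\le Cc_1^2\sqrt k$, this is at most $1/8$ for small $c_1$.

By Markov's inequality, the event $\{N\le8\bar n,\ N_i\le8\bar n/K\}$ has null probability at least $3/4$. By Pinsker's inequality, it has $\mathbb P'$-probability at least $1/2$. On this event, the likelihood of the history under $\mathbb P'_\omega$ equals that under the alternative $(i,\omega)$. Averaged over $\omega$, the alternatives thus have at least $(T-8\bar n)/2\ge T/4$ hidden steps in expectation. By (7), some $\omega$ has $\mathbb ER_T\ge\Delta T/48$. This proves (a).

### E.4 Covariates That React to Past Play

For each arm $j$, compute from $\mathcal H_{t-1}$ the posterior mean of $\omega$ under the uniform mixture of the alternatives $(j,\omega)$. Let $\Pi_t$ project onto the orthogonal complement of these $K$ vectors. This recursive rule is the same in every instance.

Under the mixture for arm $i$, the posterior expectation of the shift is now zero at every step. So the history has exactly the null law. Let $J_t$ indicate all exposed steps and $I_t$ all exposed pulls of $i$. The chain rule and (8) with $v_t=\Pi_t\omega$ give, for small $c_1$,
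$$\mathrm I(\omega;\mathcal H_T)\le6\Delta^2(a+1)\bar n/K\le k/16 .$$

For a fixed projection $Q$ of rank at most $K$ and a standard Gaussian vector $g$,
$$\mathbb Ee^{\|Q\omega\|_2^2/4}=\mathbb Ee^{g^\top Q\omega/\sqrt2}\le\mathbb Ee^{\|Qg\|_2^2/4}\le2^{K/2}.$$
Apply the Donsker–Varadhan inequality to the joint law of $(\omega,\mathcal H_T)$ against the product of its marginals. Since $K\le k/8$, it gives
$$\mathbb E\|(I-\Pi_t)\omega\|_2^2\le4\,\mathrm I(\omega;\mathcal H_T)+2K\log2\le k/2 .$$
Hence $\mathbb E\|\Pi_t\omega\|_2\ge\mathbb E\|\Pi_t\omega\|_2^2/\sqrt k\ge\sqrt k/2$. By (7), the regret averaged over $\omega$ is at least $\frac\Delta{12}(T/2-\bar n)\ge\Delta T/48$. This proves (b). ∎
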